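# When Bell sampling is sample-optimal for learning stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell sampling learns an $n$-qubit stabilizer state from $2n+O(1)$ copies, measured two at a time. A recent algorithm needs only $n+O(1)$ copies, but measures all of them together. We ask whether measurements on ten copies at a time, or on $\sqrt n$, can already improve the coefficient two, and prove that without adaptivity they cannot. If $t$ copies are measured $o(n)$ at a time in a bounded number of rounds, and $q$ further copies are then measured collectively, learning requires $t/2+q\ge n-o(n)$. This is tight along the whole line. It follows from a simulation theorem: up to a factor $2^{o(n^2)}$ in likelihood, any such measurement of $t$ copies can be imitated by a classical algorithm that sees $t/2$ random stabilizers. The proof uses the hypercontractive inequality for matrix spaces that arose from work on the 2-to-2 Games Theorem. Some limit on adaptivity is necessary, as we show that about $n/k$ rounds of $k$-copy measurements bring the coefficient down to $1+O(1/k)$.

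## I. Introduction

Stabilizer states are among the few large families of quantum states that can be learnt efficiently, and Bell sampling is the standard way to learn them. A Bell measurement on two copies returns a uniformly random element of the stabilizer group, up to a sign and a fixed offset. Collecting $n$ generators therefore takes $2n+O(1)$ copies [1, 2].

Aaronson and Gottesman [3] first showed that $O(n)$ copies suffice, using a collective measurement, and Montanaro [1] introduced the two-copy algorithm above. Later work asked how the order of growth depends on the allowed measurements (see Table I). Non-adaptive single-copy measurements need $\Omega(n^2)$ copies, and Arunachalam and Schatzki [4] found how this improves with a quantum memory of fewer than $n$ qubits. Bittel et al. [5] showed that adaptive single-copy measurements need only $O(n)$. Chang, Caro, Larocca and West [2] determined the leading constant: $n+O(1)$ copies are necessary and sufficient. Hayashi and Lu [6] then studied the exact success probability near this threshold.

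The learner of Ref. [2] acts coherently on all its copies, and its authors ask whether a fixed number at a time could achieve the same coefficient one. Their result also raises a question about the other constant. Is the coefficient *two* a defect of Bell sampling, or is it the true answer for a broad class of learners? To our knowledge, once two-copy measurements are allowed, no lower bound better than $n-O(1)$ was known. We show that two is the exact coefficient for every block size from $2$ to $o(n)$ when the number of rounds is bounded.

| | Copies | Coherence | Rounds |
|---|---|---|---|
| Bell sampling [1, 2] | $2n+O(1)$ | $2$ | $2$ |
| Bittel et al. [5] | $O(n)$ | $1$ | unrestricted |
| Chang et al. [2] | $n+O(1)$ | $n+O(1)$ | $1$ |
| This work | $n+O(n/k+k)$ | $k$ | $n/k+1$ |
| Lower bound [2] | $n-O(1)$ | any | any |
| Lower bound, this work | $2n-o(n)$ | $o(n)$ | $O(1)$ |

*Table I. Learning an $n$-qubit stabilizer state at fixed failure probability. Coherence is the number of copies measured together.*

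A **$(k,R)$-protocol on $t$ copies** runs for $R$ rounds and uses at most $t$ copies in total. In each round it divides some fresh copies into blocks of size at most $k$ and applies an arbitrary POVM, with finitely many outcomes, to each block. All choices in a round may depend on the outcomes of earlier rounds. Only classical information is kept, and computation is unrestricted. Logarithms are binary, and we write

$$\bar k=k+\sqrt{\log n},\qquad s=n\,(\bar k/n)^{2^{-R}}.\tag{1}$$

For a non-adaptive protocol, $s=\sqrt{n\bar k}$. We prove the following.

**Theorem 1.** *Suppose that a learner runs a $(k,R)$-protocol on $t$ copies of a uniformly random $n$-qubit stabilizer state. It then makes an arbitrary collective measurement, which may depend on the outcomes, on $q\ge0$ further copies. If it identifies the state with probability greater than $2/n$, then*

$$t/2+q\ \ge\ n-Cs,\tag{2}$$

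*where $C$ is an absolute constant. Conversely, for each $0<\delta<1/4$ there is a constant $c$ such that, whenever $q\ge c$ and $t/2+q\ge n+c$, a learner with $k=2$ and $R=1$ identifies every stabilizer state with failure probability at most $\delta$.*

Thus one stored copy is worth two measured ones. Setting $q=0$ and comparing with Bell sampling gives the exact coefficient.

**Corollary 1.** *Fix $R\ge2$ and a failure probability in $(0,1)$. If $2\le k=o(n)$, the sample complexity of learning stabilizer states with $(k,R)$-protocols is $(2+o(1))n$. For $k\le n^{0.99}$, the same holds for any $2\le R=o(\log\log n)$.*

In particular, every bounded-round learner with coefficient below two must measure $\Omega(n)$ copies at once. With more rounds, small blocks do help.

**Theorem 2.** *For each $\delta>0$ there is a constant $c$ such that, for all $k\ge3$ and $1\le R\le n/k-2$, some $(k,R+3)$-protocol identifies every stabilizer state with failure probability at most $\delta$ from $2n-(k-c)R$ copies.*

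The largest allowed $R$ gives $n+O(n/k+k)$ copies. Hence a fixed block size achieves any coefficient greater than one with adaptivity, and no coefficient below two without it.

## II. Upper bounds

We use two facts from Ref. [1]. A Bell measurement on $|S\rangle^{\otimes2}$ returns a Pauli string $P$ with $P|S\rangle\propto|\bar S\rangle$, the complex conjugate state. Given $N+1$ such outcomes, multiplying the first into the others gives $N$ independent uniform elements of the stabilizer group, up to sign. We also use that $m+g$ uniform vectors span $\mathbb F_2^m$ with probability at least $1-2^{-g}$.

### A. Combining Bell samples with stored copies

Let $g=\lceil\log(2/\delta)\rceil$. Bell sampling on $t$ copies gives at least $\lfloor t/2\rfloor-1$ random stabilizers. Except with probability $\delta/2$, the number $m$ of generators still missing is at most $\max\{0,\,n-\lfloor t/2\rfloor+1+g\}$.

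A known Clifford then maps each stored copy to an $m$-qubit stabilizer state tensored with a computational basis state, which we read off. By Theorem 1 of Ref. [2], $m+g+4$ copies identify the $m$-qubit state with failure probability at most $\delta/2$. This proves the converse part of Theorem 1, with $c=2g+6$.

### B. Shrinking the support adaptively

For Theorem 2 we combine the lesson of Ref. [5], that adaptivity can replace coherence, with the compression and Fourier transform of Ref. [2].

We first make the state real. Since $|S\rangle^{\otimes2}$ is symmetric, the outcome $P$ of one Bell measurement satisfies $P^{\mathsf T}=P$. The Clifford $U=(1+iP)/\sqrt2$ then obeys $U^{\mathsf T}U=iP$, so

$$\overline{U|S\rangle}\propto\bar UU^{\mathsf T}U|S\rangle=U|S\rangle.$$

Up to a phase, the new state is therefore proportional to $\sum_{x\in x_0+W}(-1)^{Q(x)}|x\rangle$, for a subspace $W$ and a quadratic form $Q$ [7]. We call $d=\dim W$ its *support dimension*.

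A block of $k$ copies cannot determine $Q$ on all of $W$. It can, however, find a $(k-1)$-dimensional subspace of $W$ and nearly determine the quadratic part of $Q$ there. In Appendix A we show that this removes almost $k$ dimensions from the support.

**Lemma 1.** *Let $k\ge3$ be odd. There is a measurement on $k$ copies of an unknown real stabilizer state whose outcome specifies a real Clifford. Applying this Clifford changes the support dimension from $d$ to $d-(k-1)+\xi$, where $0\le\xi\le k-1$. If $d\ge2k$, then $\mathbb E\,\xi\le145$.*

### C. Resource accounting

We may take $k$ odd, at the cost of increasing $c$ by one. Apply Lemma 1 in $R$ successive rounds, acting on each fresh copy with all the Cliffords found so far. The support dimension never increases.

By Markov's inequality, the sum of $\xi$ over the rounds that begin with $d\ge2k$ is at most $290R/\delta$, except with probability $\delta/2$. Since $n-(k-1)R\ge2k$, the final support dimension is then at most

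$$d^*=n-(k-1)R+\lceil290R/\delta\rceil .$$

Next take $d^*+g+1$ Bell samples, with $g$ as above. Except with probability $\delta/2$, the $X$-parts of the resulting stabilizers span the final space $W$. Together with the strings $Z^z$ for $z\in W^\perp$, they generate the stabilizer group up to signs. One more copy gives the signs.

The protocol has $R+3$ rounds and uses

$$2+kR+2(d^*+g+1)+1=2n-kR+O_\delta(R)$$

copies. This proves Theorem 2.

## III. Lower bound

We work with the real members of the full-support family of Ref. [2]. Let $\mathcal Q$ be the additive group of quadratic forms $Q(x)=\sum_{i\le j}Q_{ij}x_ix_j$ on $\mathbb F_2^n$, and put

$$|Q\rangle=2^{-n/2}\sum_x(-1)^{Q(x)}|x\rangle.$$

A uniformly random stabilizer state can be generated as $U|Q\rangle$, with $Q$ uniform and $U$ an independent uniform Clifford. Revealing $U$ can only help the learner. It therefore suffices to treat $|Q\rangle$ for uniform $Q$.

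### A. Simulation from random stabilizers

For each $v\in\mathbb F_2^n$, the state $|Q\rangle$ has exactly one stabilizer with $X$-part $v$. It is specified, sign included, by the affine function $\partial_vQ(x)=Q(x+v)+Q(x)$. A *random stabilizer* is the pair $(v,\partial_vQ)$ for uniform $v$.

For a subspace $K$, let $\mathcal Q_K$ be the group of forms with $\partial_vQ=0$ for all $v\in K$. These are the quadratic forms on $\mathbb F_2^n/K$. Knowing the stabilizers with $X$-parts in $K$ is the same as knowing the coset $Q+\mathcal Q_K$.

Conditioning on a coset $Q_0+\mathcal Q_K$ leaves a smaller instance of the same problem. A known unitary maps $|Q\rangle$ to $|Q'\rangle|+\rangle^{\otimes\dim K}$, where $Q'=Q+Q_0$ is a uniform form in $n-\dim K$ variables. A random stabilizer of $Q$ supplies one of $Q'$.

**Theorem 3.** *Let $y$ be the transcript of a $(k,R)$-protocol on $t\le2n$ copies of $|Q\rangle$, with $Q$ uniform. There is a classical randomised algorithm which reads $\lfloor t/2\rfloor$ independent random stabilizers and outputs a transcript $\tilde y$ such that, for every function $F$ with values in $[0,1]$,*

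$$\mathbb E\,F(Q,y)\le\frac1n+2^{O(s^2)}\,\mathbb E\,F(Q,\tilde y).\tag{3}$$

The factor $2^{O(s^2)}$ is large, but it is affordable because $m$ missing generators leave about $m^2/2$ unknown bits.

To deduce Theorem 1, suppose that $g:=n-t/2-q>Cs$. Let $F(Q,y)$ be the probability that the final measurement, chosen according to $y$, returns $Q$. Given the simulator's stabilizers and its output, what remains is a uniform form $Q'$ in $m\ge n-t/2$ variables.

Write a basis string of $q$ copies as an $m\times q$ matrix $\mathbf x$. Its amplitude in $|Q'\rangle^{\otimes q}$ depends on $\mathbf x$ only through the symmetric matrix $\mathbf x\mathbf x^{\mathsf T}$, which has rank at most $q$. There are at most $4\cdot2^{q(m-q)}$ subspaces of dimension $q$, and so at most $4\cdot2^{q(m-q)+q(q+1)/2}$ such matrices. This bounds the dimension spanned by the states $|Q'\rangle^{\otimes q}$.

Among $N$ equiprobable states in dimension $D$, the correct one is identified with probability at most $D/N$. With $N=2^{m(m+1)/2}$ we obtain

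$$\mathbb E\,F(Q,\tilde y)\le4\cdot2^{-g^2/2}.$$

Since $Cs<n$, we have $s\ge\bar k$ and hence $s^2\ge\max\{1,\log n\}$. For $C$ large enough, Eq. (3) therefore bounds the success probability by $2/n$. This proves Eq. (2).

### B. Simulating one block

The main work is to prove Theorem 3 for a single block. The characters of $\mathcal Q$ are indexed by symmetric matrices $h$:

$$\chi_h(Q)=(-1)^{\sum_{i\le j}Q_{ij}h_{ij}}.$$

Say that a function $a=\sum_h\hat a(h)\chi_h$ has *degree at most $k$* if $\hat a(h)=0$ whenever $\operatorname{rank}h>k$. Since

$$|Q\rangle^{\otimes k}=2^{-nk/2}\sum_{\mathbf x\in\mathbb F_2^{n\times k}}\chi_{\mathbf x\mathbf x^{\mathsf T}}(Q)\,|\mathbf x\rangle,$$

every amplitude $a(Q)=\langle\phi|Q\rangle^{\otimes k}$ has degree at most $k$. Define

$$\|a\|_{Q,J}^2=\mathop{\mathbb E}_{Q'\in Q+\mathcal Q_J}|a(Q')|^2,\qquad \mathcal Ma(Q)=\max_{\dim J\le k}\|a\|_{Q,J}^2 .$$

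Our first lemma says that when an outcome is unusually likely for $Q$, at most $k$ stabilizers of $Q$ nearly always account for this.

**Lemma 2.** *If $a$ has degree at most $k$, where $k\ge1$, then for every $\lambda\ge1$,*

$$\mathbb E_Q\big[\,|a(Q)|^2\,\mathbb 1\{|a(Q)|^2>\lambda\,\mathcal Ma(Q)\}\big]\le n^2\,2^{O(k^2)}\lambda^{-1/4}\,\mathbb E_Q|a(Q)|^2 .$$

This is not yet enough. The subspace $J$ is twice as large as we can afford, and it is chosen with knowledge of $Q$. The next lemma deals with both problems.

The image of a symmetric matrix $h$ carries the nondegenerate symmetric bilinear form $(h\ell,h\ell')_h=\ell^{\mathsf T}h\ell'$. Call a subspace $K$ **null for $h$** if $K\subseteq\operatorname{im}h$ and this form vanishes on $K\times K$. A null subspace has dimension at most $\frac12\operatorname{rank}h$. This inequality is the origin of the coefficient two. Put

$$a_K=\sum_{h:\ K\text{ null for }h}\hat a(h)\chi_h .$$

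**Lemma 3.** *If $a$ has degree at most $k$, then for every $Q$,*

$$\mathcal Ma(Q)\le2^{8k^2}\sum_{\dim K\le k/2}\|a_K\|_{Q,K}^2 .$$

The terms on the right are modelled on the generalised influences of Ellis, Kindler and Lifshitz [8]. We prove Lemmas 2 and 3 in Appendix B. Together they yield a simulator.

**Lemma 4.** *Let $P(y|Q)$ be the outcome law of a rank-one POVM on $|Q\rangle^{\otimes k}$. There is a classical algorithm that reads $\lfloor k/2\rfloor$ random stabilizers and whose output law $\tilde P(y|Q)$ satisfies, for every $0<\varepsilon<1$,*

$$\Pr_{Q,\ y\sim P(\cdot|Q)}\Big[P(y|Q)>2^{C_1(k^2+\log(n/\varepsilon))}\,\tilde P(y|Q)\Big]\le\varepsilon ,$$

*where $C_1\geq1$ is an absolute constant.*

*Proof.* Write the POVM as $\{|\phi_y\rangle\langle\phi_y|\}$ and set $a_y(Q)=\langle\phi_y|Q\rangle^{\otimes k}$. Let $\Pi_K$ project onto the strings $\mathbf x$ such that $K$ is null for $\mathbf x\mathbf x^{\mathsf T}$. Then $a_{y,K}(Q)=\langle\phi_y|\Pi_K|Q\rangle^{\otimes k}$. By completeness of the POVM, for every $Q$,

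$$\sum_y\|a_{y,K}\|_{Q,K}^2=\pi_K:=\Pr_{\mathbf x}[K\text{ is null for }\mathbf x\mathbf x^{\mathsf T}].$$

If $K$ is null and has dimension $j$, a fixed basis of $K$ equals $\mathbf xc_1,\dots,\mathbf xc_j$ for some independent $c_i\in\mathbb F_2^k$. A union bound gives $\pi_K\le2^{j(k-n)}$.

The simulator picks $j$ uniformly from $\{0,\dots,\lfloor k/2\rfloor\}$ and lets $K$ be the span of the first $j$ directions it has read. It knows the coset $Q+\mathcal Q_K$, so it can output $y$ with probability $\|a_{y,K}\|_{Q,K}^2/\pi_K$. If $\pi_K=0$, it outputs anything. Each $K$ of dimension $j\le k/2$ is selected with probability at least $2^{-jn}/(\lfloor k/2\rfloor+1)\ge2^{-k^2}\pi_K$. By Lemma 3,

$$\tilde P(y|Q)\ge2^{-k^2}\sum_K\|a_{y,K}\|_{Q,K}^2\ge2^{-9k^2}\,\mathcal Ma_y(Q).$$

Now apply Lemma 2 to each $a_y$, with $\lambda=(n^22^{O(k^2)}/\varepsilon)^4$, and sum over $y$ using $\sum_y\mathbb E|a_y|^2=1$. ∎

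A union bound over blocks handles one round. In later rounds the learner can steer towards the exceptional event of Lemma 4, so we must make that event much rarer. Appendix B carries this out, and it is the source of the exponent $2^{-R}$ in Eq. (1).

## IV. Discussion

Both known constants in stabilizer learning are optimal in their own settings. Collective measurements need $n$ copies, bounded-round measurements on small blocks need $2n$, and Theorem 1 joins the two by a straight line.

Theorem 3 applies to any task that random stabilizers solve with sufficiently small probability. For example, $t/2$ random stabilizers typically yield a state of fidelity about $2^{-n+t/2}$ with the target. Appendix C shows that this is the best possible rate.

**Corollary 2.** *Suppose that a $(k,R)$-protocol on $t$ copies of a uniformly random stabilizer state $|S\rangle$ outputs a description of any pure state $|\phi\rangle$. With probability at least $1-2/n$, we have $|\langle\phi|S\rangle|^2\le2^{-n+t/2+O(s)}$.*

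There is also a consequence for Clifford unitaries. Up to phase there are at least $\frac23\,2^{2n^2+3n}$ of them, and there are fewer than $3\cdot2^{2n^2+3n}$ stabilizer states on $2n$ qubits [2]. Their Choi states thus form a constant fraction of all stabilizer states. By Theorem 1, learning a Clifford from its Choi state, with $o(n)$-copy blocks and boundedly many rounds, takes $4n-o(n)$ copies. We have not treated learners that choose other inputs.

Two gaps remain. First, for fixed $k$, we show that a coefficient below two needs $\Omega(\log\log n)$ rounds, whereas Theorem 2 uses $\Omega(n/k)$. We expect the latter to be the truth, so that only the product $Rk$ matters to leading order. Second, our results do not decide whether a single fixed $k$ reaches coefficient exactly one with unlimited adaptivity.

## Appendix A: Shrinking the support

*Proof of Lemma 1.* Let $k=2r+1$, and let $B(u,w)=Q(u+w)+Q(u)+Q(w)$ be the alternating form of $Q$. The even-weight vectors in $\mathbb F_2^k$ have a symplectic basis $e_1,f_1,\dots,e_r,f_r$ for the dot product. Adding the all-ones vector $\mathbf 1$ gives a basis of $\mathbb F_2^k$. Each string of the $k$ copies can therefore be written uniquely as

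$$\mathbf x=x_*\mathbf 1^{\mathsf T}+\sum_{i}(u_ie_i^{\mathsf T}+w_if_i^{\mathsf T}),$$

and then

$$\mathbf x\mathbf x^{\mathsf T}=x_*x_*^{\mathsf T}+h,\qquad h=\sum_i(u_iw_i^{\mathsf T}+w_iu_i^{\mathsf T}).$$

The columns of $\mathbf x$ all lie in $x_0+W$ exactly when $x_*\in x_0+W$ and all $u_i,w_i\in W$. The phase of $\mathbf x$ is $(-1)^{Q(x_*)+\sum_iB(u_i,w_i)}$. Thus the register $x_*$ factors out, and we discard it.

Measure the subspace $A=\operatorname{span}\{u_i,w_i\}$, without measuring the vectors themselves. If $\dim A<2r$, output the identity, so that $\xi=2r$. This has probability at most $2^{2r-d}$ and contributes at most $1$ to $\mathbb E\,\xi$ when $d\ge2k$.

Otherwise we hold an equal-weight superposition over the ordered bases of $A$. In coordinates on $A$, the label $h$ ranges over the nonsingular alternating $2r\times2r$ matrices, each occurring equally often. Map the uniform superposition over each fibre to $|h\rangle$. The resulting state is proportional to

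$$\sum_{h\text{ nonsingular}}(-1)^{\langle B|_A,h\rangle}|h\rangle,\qquad \langle E,h\rangle=\sum_{i<j}E_{ij}h_{ij}.$$

A Hadamard transform and measurement return an alternating form $\hat B=B|_A+E$. The probability of a given error $E$ is at most $\Phi(E)^2$, where $\Phi(E)$ is the mean of $(-1)^{\langle E,h\rangle}$ over nonsingular $h$.

The value $\Phi(E)=\Phi_r(i)$ depends only on $\operatorname{rank}E=2i$. It is a special case of the eigenvalue formula of Ref. [9], and we derive it directly. For $i\ge1$, take $\langle E,h\rangle=h_{12}+\dots+h_{2i-1,2i}$. The matrix $h$ is nonsingular exactly when two conditions hold: its submatrix on indices $2,\dots,2r$ has a kernel $\{0,z\}$ with $z\ne0$, and its first row has dot product $1$ with $z$.

Averaging over the first row gives zero unless $z$ is the unit vector of index $2$, in which case $h_{12}=1$. By symmetry $z$ is uniform among the $2^{2r-1}-1$ nonzero vectors. Given that it is this unit vector, the block on indices $3,\dots,2r$ is uniform and nonsingular. Hence $\Phi_r(i)=-\Phi_{r-1}(i-1)/(2^{2r-1}-1)$, and

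$$|\Phi_r(i)|=\prod_{j=r-i+1}^r\frac1{2^{2j-1}-1}\le3\cdot2^{-2ri+i^2}.$$

There are at most $4\cdot2^{2i(2r-2i)+i(2i-1)}$ alternating matrices of rank $2i$. Therefore $\Pr[\operatorname{rank}E=2i]\le36\cdot2^{-i}$, and $\mathbb E\operatorname{rank}E\le144$.

The Clifford we output consists of three layers of real gates:

1. CNOT gates that carry $A$ to the span of the first $2r$ coordinates.
2. CZ gates that subtract $\hat B$, leaving the form $E$ on $A$.
3. Hadamard gates on these $2r$ qubits.

Before the last layer, write $W$ and $B'$ for the current support space and form, so that $B'|_A=E$. The stabilizers are $\pm X^vZ^z$ with $v\in W$ and $z|_W=B'(v,\cdot)$. Such an element becomes diagonal exactly when $v\in A$ and $z|_A=0$, that is, when $v\in\ker E$.

The diagonal stabilizers therefore form a space of dimension $(n-d)+(2r-\operatorname{rank}E)$. The new support dimension is $d-2r+\operatorname{rank}E$, so $\xi=\operatorname{rank}E$. ∎

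## Appendix B: Proof of the lower bound

We use one external result, due to Ellis, Kindler and Lifshitz [8]. It is a quantitative form, for matrices, of the expansion theorem of Khot, Minzer and Safra [10].

For a function $f$ on $\mathbb F_2^{n\times n}$, let $f^{=d}$ be its projection onto the characters $M\mapsto(-1)^{\operatorname{tr}MX}$ with $\operatorname{rank}X=d$. Norms are taken under the uniform probability measure. A *$d$-restriction* is a coset of $\{M:MK_1=0,\ M^{\mathsf T}K_2=0\}$, where $K_1,K_2$ are subspaces with $\dim K_1+\dim K_2\le d$. The following combines the hypercontractive inequality of Ref. [8] with its bound on the generalised influences of restriction-global functions.

**Fact** [8]. *There is an absolute constant $C_0$ such that, if $f:\mathbb F_2^{n\times n}\to\{0,1\}$ has mean at most $\eta$ on every $d$-restriction, then $\|f^{=d}\|_4^4\le2^{C_0d^2}\eta\,\mathbb Ef$.*

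By Hölder's inequality, such a function satisfies

$$\|f^{=d}\|_2^2=\langle f^{=d},f\rangle\le\|f^{=d}\|_4\|f\|_{4/3}\le(2^{C_0d^2}\eta)^{1/4}\,\mathbb Ef.\tag{B1}$$

*Proof of Lemma 2.* Normalise so that $\mathbb E|a|^2=1$. Then $\mathcal Ma\ge1$ and $|a|^2\le|\mathcal Q|\le2^{n^2}$. Split the set $\{|a|^2>\lambda\mathcal Ma\}$ into at most $4n^2$ pieces, according to the quadrant containing $a(Q)$ and the integer $\ell$ with $2^\ell<|a(Q)|^2\le2^{\ell+1}$. Fix one piece $\Omega$, of density $\omega>0$.

Let $\dim J\le k$. If a coset of $\mathcal Q_J$ contains some $Q\in\Omega$, the mean of $|a|^2$ on that coset is at most $\mathcal Ma(Q)<2^{\ell+1}/\lambda$. By Markov's inequality, $\Omega$ has density at most $2/\lambda$ in every coset of $\mathcal Q_J$.

Now pull back along the surjective homomorphism $M\mapsto Q_M$, where $Q_M(x)=x^{\mathsf T}Mx$. Since $\chi_h(Q_M)=(-1)^{\operatorname{tr}Mh}$, the pullback of $a$ involves only characters of rank at most $k$. Let $f$ be the pullback of the indicator of $\Omega$.

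The group $\mathcal Q_J$ is spanned by the products $(u\cdot x)(u'\cdot x)$ with $u,u'\in J^\perp$. Consequently a $k$-restriction maps uniformly onto a coset of a subgroup containing $\mathcal Q_{K_1+K_2}$. So $f$ has mean at most $2/\lambda$ on every $k$-restriction.

The values of $a$ on $\Omega$ lie in one quadrant. Cauchy–Schwarz and Eq. (B1) therefore give

$$2^{\ell-1}\omega^2\le|\mathbb E[a\mathbb 1_\Omega]|^2\le\sum_{d\le k}\|f^{=d}\|_2^2\le(k+1)\big(2^{C_0k^2+1}/\lambda\big)^{1/4}\omega.$$

Thus $\mathbb E[|a|^2\mathbb 1_\Omega]\le2^{\ell+1}\omega\le2^{O(k^2)}\lambda^{-1/4}$. Summing over the pieces completes the proof. ∎

*Proof of Lemma 3.* Write $\perp$ for complements under the dot product, and $\perp_h$ for complements inside $\operatorname{im}h$ under $(\cdot,\cdot)_h$. We have $(h\ell,u)_h=\ell\cdot u$ for $u\in\operatorname{im}h$, and $(K\cap\operatorname{im}h)^\perp=K^\perp+\ker h$. It follows that, for every subspace $K$,

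$$hK^\perp=(K\cap\operatorname{im}h)^{\perp_h}.\tag{B2}$$

In particular, $K$ is null for $h$ exactly when $K\subseteq hK^\perp$.

Let $[h]_K$ denote the bilinear form $h$ restricted to $K^\perp$. It carries the same information as the induced map $K^\perp\to\mathbb F_2^n/K$. Two characters $\chi_h,\chi_{h'}$ agree on $\mathcal Q_K$ exactly when $[h]_K=[h']_K$.

Fix $J$ of dimension at most $k$. Let $\mu_j=(-1)^j2^{j(j-1)/2}$ be the Möbius function of the subspace lattice. For $K\subseteq J$, define

$$m_K(h)=\sum_{K\subseteq K'\subseteq J}\mu_{\dim(K'/K)}\,\mathbb 1\{K'\text{ null for }h\}.$$

The zero subspace is always null, so Möbius inversion gives $\sum_{K\subseteq J}m_K(h)=1$. Since $J$ has at most $2^{k^2}$ subspaces, $|m_K|\le2^{3k^2/2}$. Subspaces of null spaces are null, so $m_K(h)=0$ unless $K$ is null. We need two further properties.

*(i) If $K$ is null for $h$, then $m_K(h)$ depends only on $[h]_K$.*

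We claim that a subspace $K'\supseteq K$ is null exactly when $K'\subseteq hK'^\perp+K$, a condition determined by $[h]_K$. Necessity is immediate. For sufficiency, the condition gives $K'\subseteq hK^\perp=K^{\perp_h}$. Hence $K\subseteq K'^{\perp_h}=hK'^\perp$, and so $K'\subseteq hK'^\perp$.

*(ii) If $m_K(h)\ne0$, then $hK^\perp\subseteq hJ^\perp+J$.*

Put $J_1=J\cap K^{\perp_h}$. Every null $K'$ between $K$ and $J$ lies in $J_1$. Suppose some $v\in J_1\setminus K$ is $h$-orthogonal to all of $J_1$. Then a subspace $K'$ between $K$ and $J_1$ is null exactly when $K''=K'+\langle v\rangle$ is.

Group the terms of $m_K(h)$ by $K''$. If $\dim(K''/K)=j$, the group consists of $K''$ itself and its $2^{j-1}$ hyperplanes that contain $K$ but not $v$. It contributes $\mu_j+2^{j-1}\mu_{j-1}=0$, which contradicts $m_K(h)\neq0$.

Therefore $J_1\cap J_1^{\perp_h}=K$. Taking complements and using Eq. (B2), we obtain

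$$hK^\perp=J_1+J_1^{\perp_h}=J_1+(J\cap\operatorname{im}h)^{\perp_h}+K\subseteq J+hJ^\perp,$$

which proves (ii).

Now let $\operatorname{rank}h\le k$. The space $T=hJ^\perp+J$ is determined by $[h]_J$ and has dimension at most $2k$. By (ii), if $m_K(h)\ne0$ then $[h]_K$ descends to a bilinear form on $K^\perp/T^\perp$. So among such $h$, each value of $[h]_J$ is compatible with at most $2^{4k^2}$ values of $[h]_K$.

Finally, write $a=\sum_{K\subseteq J}b_K$, where $b_K=\sum_hm_K(h)\hat a(h)\chi_h$. Expand $a_K$ and $b_K$, on the coset $Q+\mathcal Q_K$, in the characters of $\mathcal Q_K$. By (i), each coefficient of $b_K$ is the corresponding coefficient of $a_K$ times a number of modulus at most $2^{3k^2/2}$.

On restricting further to $Q+\mathcal Q_J$, at most $2^{4k^2}$ of the characters present in $b_K$ merge into any one character. Parseval's identity and Cauchy–Schwarz give

$$\|b_K\|_{Q,J}^2\le2^{7k^2}\|a_K\|_{Q,K}^2 .$$

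Summing over the at most $2^{k^2}$ subspaces of $J$ costs a further factor $2^{k^2}$. Since $a_K=0$ when $\dim K>k/2$, and $J$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* We may condition on the protocol's internal randomness, and refine its POVMs to have rank one. Let $C_2=60C_1+1$.

If $C_2s\ge n$, the simulator guesses $Q$ uniformly and runs the protocol on its guess. This proves Eq. (3), since $|\mathcal Q|\le2^{n^2}$. Assume from now on that $C_2s<n$, which implies $\bar k<n$ and $R\le n$. Define

$$D_0=\bar k^2,\qquad D_r=C_2\,n\sqrt{D_{r-1}}.$$

Then $D_r=C_2^{2-2^{1-r}}n^2(\bar k/n)^{2^{1-r}}$, and so $\bar k^2\le D_r\le C_2^2s^2<n^2$ for $r\le R$.

In round $r$, merge the blocks into groups of at most $k_r=\lceil\sqrt{D_{r-1}}\rceil$ copies, until no two groups can be merged. There are then at most $2t/k_r+1\le5n/k_r$ groups. Regard the product POVM on each group as a single measurement.

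*The simulator.* At the start of round $r$, the simulator has read stabilizers whose directions span some subspace $K$. Given everything it has seen and produced, $Q$ is uniform on a known coset of $\mathcal Q_K$. It uses its own earlier outputs to select the protocol's measurements for this round. It then passes to the smaller instance described in Section III A and applies Lemma 4 to each group, with fresh stabilizers. In total it reads at most $\lfloor t/2\rfloor$ of them.

*A common probability space.* Let $\tilde{\mathbb P}$ be the joint law of $Q$, the simulated outcomes and the directions read. We extend the real experiment to a law $\mathbb P$ on the same variables, as follows.

For a group $b$, condition on $Q$ and on all outcomes and directions from earlier rounds. Draw its outcome $y_b$ from the true law $P_b$. Then draw its directions from the simulator's conditional law given the output $y_b$, or arbitrarily if that output has simulated probability zero.

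With $\tilde P_b$ the simulator's output law under the same conditioning, put

$$\Lambda_b=P_b(y_b)/\tilde P_b(y_b).$$

The conditional laws of the directions cancel. So, through any round, the likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ is the product of the $\Lambda_b$ so far.

*The good event.* Let $\mathcal G_r$ be the event that $\Lambda_b\le2^{12C_1D_{j-1}}$ for every group $b$ in every round $j\le r$. On $\mathcal G_r$, the likelihood ratio through round $r$ is at most $2^{D_r}$. This follows by induction from

$$D_{r-1}+\frac{5n}{k_r}\cdot12C_1D_{r-1}\le(1+60C_1)\,n\sqrt{D_{r-1}}=D_r .$$

Take $\varepsilon_r=2^{-D_{r-1}}/(5n^3)$ in Lemma 4, and note that $k_r^2+\log(n/\varepsilon_r)\le12D_{r-1}$. Consider the experiment in which the first $r-1$ rounds are simulated and round $r$ is real. There $Q$ is conditionally uniform on its coset, so Lemma 4 applies. A union bound shows that some group in round $r$ exceeds its threshold with probability at most $5n\varepsilon_r$.

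Replacing the first $r-1$ rounds by real ones costs a factor of at most $2^{D_{r-1}}$ on $\mathcal G_{r-1}$. Thus

$$\mathbb P[\mathcal G_{r-1}\setminus\mathcal G_r]\le2^{D_{r-1}}\cdot5n\varepsilon_r=n^{-2}.$$

Summing over $r\le R\le n$ gives $\mathbb P[\mathcal G_R]\ge1-1/n$. On $\mathcal G_R$ the likelihood ratio is at most $2^{C_2^2s^2}$, which proves Eq. (3). ∎

## Appendix C: Approximate learning

*Proof of Corollary 2.* We may assume $t\le2n$ and $s<n$, since the claim is otherwise trivial. As in Section III, it suffices to treat $|Q\rangle$ for uniform $Q$.

Run the simulator of Theorem 3, and condition on its stabilizers and its output. The overlap in question becomes $\langle\phi'|Q'\rangle$. Here $\phi'$ is a fixed vector of norm at most one, and $Q'$ is a uniform form in $m\ge n-t/2$ variables.

We use the standard link between moments of real stabilizer states and self-dual codes [11]. For an integer $u\ge1$, character orthogonality gives

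$$2^{mu}\,\mathbb E|\langle\phi'|Q'\rangle|^{2u}\le\sum_{\mathbf x\in\mathbb F_2^{m\times2u}:\ \mathbf x\mathbf x^{\mathsf T}=0}\ \prod_{b=1}^{2u}|\phi'(x_b)|,$$

where the $x_b$ are the columns of $\mathbf x$. The rows of each such $\mathbf x$ lie in some self-dual binary code of length $2u$. There are $\prod_{i=1}^{u-1}(2^i+1)\le2^{u^2/2}$ of these codes.

In a self-dual code, the complement of an information set is again an information set. For matrices with rows in a fixed code, the corresponding two sets of $u$ columns therefore determine each other bijectively. By Cauchy–Schwarz, each code contributes at most one to the sum. Markov's inequality now gives

$$\Pr\big[|\langle\phi'|Q'\rangle|^2\ge2^{u-m}\big]\le2^{-u^2/2}.$$

Apply Eq. (3) with $F$ the indicator that the fidelity exceeds $2^{-n+t/2+u}$. Taking $u=\lceil Cs\rceil$, for a large enough constant $C$, bounds the probability of this event by $2/n$. ∎
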